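# Sharp Almost Everywhere Regularity of Metric Projections onto Prox-Regular and Convex Sets in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

Consider the norms on $\mathbb R^n$, $n\ge3$, whose moduli of smoothness and convexity have power types $s$ and $q$. Near a uniformly prox-regular set the metric projection is locally Hölder continuous with exponent $s/q$. We show that, over this class of norms, discarding a null set does not raise the exponent, whereas for convex sets it raises it to exactly $2/q$. In $\ell_p^n$, with $n\ge3$ and $1<p<\infty$, the sharp almost everywhere exponents are $\min\{p/2,2/p\}$ for uniformly prox-regular sets and $\min\{1,2/(p-1)\}$ for convex sets. In these spaces all projections onto closed convex sets are differentiable almost everywhere if and only if $p\le3$. For uniformly prox-regular sets, on their tubes, this holds if and only if $p=2$.

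*Keywords:* Metric projection, prox-regular set, Hölder exponent, almost everywhere differentiability, modulus of convexity

*Mathematics Subject Classification:* Primary 41A65, 49J52; Secondary 46B20, 26B05

Asplund [4] proved that the metric projection $P_C$ onto any closed subset $C$ of Euclidean space is differentiable almost everywhere. Exceptional points occur even for convex sets, as shown by Kruskal [12]; see also [2]. Abatzoglou [1] and Zajíček [17] extended Asplund's theorem to norms satisfying two-sided curvature conditions, and Kolasiński and Santilli [11] gave a finer analysis for uniformly convex $C^2$ norms. Zajíček also treated strictly convex planes. As far as we know, the first specially constructed norm for which the theorem fails is his as well. The two-sided curvature conditions exclude the $\ell_p$ norms with $p\ne2$.

In Hilbert space, the projection onto a prox-regular set is Lipschitz near the set [15]. Bernard, Thibault and Zlateva [6] developed the theory of these sets for norms with smoothness of power type $s$ and convexity of power type $q$. Their Theorem 4.9 gives the Hölder exponents $1/q$ for $P_C$ and $(s-1)/q$ for the derivative of $d_C^2$. For uniformly prox-regular sets these can be raised to $s/q$ and $s-1$. Estimates of this kind go back to Björnestål [7] for subspaces and to G. E. Ivanov [10] for weakly convex sets. We include a short proof and claim no novelty for it.

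Our question is how much further the exponents can be raised if, as in Asplund's theorem, a null set is discarded. The answer separates prox-regular sets from convex sets. For $n\ge3$, the largest exponent in $(0,1]$ with which $P_C$ is always pointwise Hölder almost everywhere is the following.

| Norms on $\mathbb R^n$ | $C$ closed convex | $C$ uniformly prox-regular, on its tube |
|---|---|---|
| all norms of power types $s,q$ | $2/q$ | $s/q$ |
| the $\ell_p$ norm, $1<p<\infty$ | $\min\{1,2/(p-1)\}$ | $\min\{p/2,2/p\}$ |

In particular, Asplund's theorem fails in $\ell_p^3$ for every $p\ne2$, and for convex sets it fails exactly when $p>3$. For $p<2$ even approximate differentiability fails for a prox-regular set. The directions of the rays of $d_C$ are then not countably Lipschitz up to a null set, in contrast with the case $s=q=2$ used in optimal transport [8]. We know of no earlier determination of these four exponents or of the threshold $p=3$. Except in Proposition 4.2, our exceptional sets are only shown to have positive measure, not full measure.

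Section 1 fixes notation and constructs a Cantor-type set used in the examples. Section 2 contains the positive results. The spaces $\ell_p^n$ are treated in Section 3 (Theorem 3.6) and general norms in Section 4 (Theorem 4.4).

## 1. Notation and preliminaries

The letters $c,M$ denote positive constants that may change from line to line. For $1<s\le2\le q<\infty$, a norm is *of type $(s,q)$* if its moduli satisfy $\rho(\tau)\le M\tau^s$ and $\delta(\varepsilon)\ge c\varepsilon^q$. The $\ell_p$ norm is of type $(\min\{p,2\},\max\{p,2\})$. Convexity of power type $q$ is equivalent to smoothness of power type $q'=q/(q-1)$ for the dual norm [13].

For a norm of type $(s,q)$, the duality mapping $J=\nabla\frac12\|\cdot\|^2$ satisfies, on bounded sets [16],
$$\langle Ja-Jb,a-b\rangle\ge c\|a-b\|^q,\qquad \|Ja-Jb\|\le M\|a-b\|^{s-1}.\tag{1}$$
For a fixed $\theta\in(0,1)$ put
$$\Delta_F(a,b)=\theta F(a)+(1-\theta)F(b)-F(\theta a+(1-\theta)b).$$
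With $F=\frac12\|\cdot\|^2$, integration of (1) gives, on bounded sets,
$$c\|a-b\|^q\le\Delta_F(a,b)\le M\|a-b\|^s.\tag{2}$$
For an arbitrary norm and $\theta=1/2$, the left inequality in (2) characterizes convexity of power type $q$, and the right one characterizes smoothness of power type $s$.

Let $C$ be a nonempty closed set and $U_C(r)=\{u:0<d_C(u)<r\}$. A vector $\nu$ is a *proximal normal* at $x\in C$ if $x\in P_C(x+t\nu)$ for some $t>0$. The set $C$ is *uniformly $r$-prox-regular* if $P_C(x+r\nu)=\{x\}$ for all such $x,\nu$ with $\|\nu\|<1$. Where $P_C$ is single-valued we write $V(u)=u-P_C(u)$.

**Theorem 1.1** ([6, Theorem 5.2 and Proposition 5.5]). *In a Banach space of type $(s,q)$ the following are equivalent:*

(a) *$C$ is uniformly $r$-prox-regular;*

(b) *$x\in P_C(x+r\nu/\|\nu\|)$ for every $x\in C$ and every nonzero proximal normal $\nu$ at $x$;*

(c) *$d_C$ is of class $C^1$ on $U_C(r)$.*

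*In that case $P_C$ is single-valued and continuous on $U_C(r)$, and $\nabla d_C=JV/d_C$ there.*

Closed convex sets have these properties for every $r$. We also use [6, Lemma 1.1]: if $x\in P_C(x+\nu)$, then $P_C(x+t\nu)=\{x\}$ for $0<t<1$.

A map $g$ is *$\alpha$-Hölder at $u$* if $g(u+k)-g(u)=O(\|k\|^\alpha)$ as $k\to0$. We write $|E|$ for Lebesgue measure and use the following standard facts in $\mathbb R^n$.

(M1) The gradient of a $C^1$ convex function is differentiable almost everywhere (Alexandrov; see [14]).

(M2) A map that is $1$-Hölder at almost every point of an open set is differentiable almost everywhere in it (Stepanov; see [9, 3.1.9]).

(M3) The points at which a continuous map is $\alpha$-Hölder are covered by countably many Borel sets on each of which its restriction is $\alpha$-Hölder. The same holds, with $\alpha=1$, for the points of approximate differentiability [9, 3.1.8].

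(M4) If $|E|<\infty$, then $|E\cap(E-k)|\to|E|$ as $k\to0$. The same holds for rotations tending to the identity.

We now fix the scales for the examples:
$$\lambda_j=4^{-j^3},\qquad T_j=2^{j+1}\lambda_j\qquad(j\ge1).$$
Then $T_1=1$, and $\lambda_{j-1}$ is an integer multiple of $2T_j$ for $j\ge2$. For all $M,\varepsilon>0$,
$$M^j\lambda_j^\varepsilon\to0,\qquad M^j(\lambda_j/\lambda_{j-1})^\varepsilon\to0.\tag{3}$$

The *gaps of generation $j$* are those intervals $(kT_j,kT_j+\lambda_j)$, $k\in\mathbb Z$, that are not contained in a gap of an earlier generation. The endpoints of earlier gaps are multiples of $2T_j$, so all gaps are pairwise disjoint. Let $K$ be the set of irrational numbers lying in no gap.

Define $\beta_j:\mathbb R\to[0,1]$ by
$$\beta_j(\lambda_j\tau)=3\tau^2-2\tau^3\ \ (0\le\tau\le1),\qquad \beta_j=1\ \text{ on }[\lambda_j,T_j],\qquad \beta_j(x+T_j)=1-\beta_j(x).$$
This function is $C^{1,1}$, with $|\beta_j'|\le2/\lambda_j$ and $|\beta_j''|\le6/\lambda_j^2$. Both $\beta_j$ and $\beta_j'$ vanish at the multiples of $2T_j$.

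**Lemma 1.2.** (a) *$|K\cap[0,1]|\ge1/2$.*

(b) *For every $j$, each $x\in K$ is within $T_j$ of the midpoint of a gap of generation $j$.*

(c) *If $x,x+T_j\in K$, then $\beta_i(x)=\beta_i(x+T_j)\in\{0,1\}$ for $i<j$, and $\{\beta_j(x),\beta_j(x+T_j)\}=\{0,1\}$.*

**Proof.** (a) We have $\sum\lambda_j/T_j=1/2$.

(b) The interval $(kT_j,(k+1)T_j)$ containing $x$ is not contained in an earlier gap, so it meets none. It therefore begins with a gap of generation $j$.

(c) Each $\beta_i$ equals $0$ or $1$ outside the intervals $(kT_i,kT_i+\lambda_i)$, and these miss $K$. For $i<j$ they are longer than $T_j$, so they miss $[x,x+T_j]$. The last assertion follows from the definition of $\beta_j$. □

## 2. Hölder estimates for metric projections

**Proposition 2.1.** *Let $C$ be uniformly $r$-prox-regular in a Banach space of type $(s,q)$. On $U_C(r)$, the map $P_C$ is locally $s/q$-Hölder and $\nabla d_C$ is locally $(s-1)$-Hölder.*

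**Proof.** Fix $\theta\in(0,1)$ and let $u,u+k$ range over a small ball in $U_C(\theta r)$. Put
$$v=V(u),\qquad v'=V(u+k),\qquad \bar v=v-\frac{\theta}{1-\theta}k.$$
Clearly $\|v'\|\le\|v+k\|$. The point $P_C(u)$ is nearest to $P_C(u)+v/\theta$, and comparing it with $P_C(u+k)$ gives $\|\theta v'+(1-\theta)\bar v\|\ge\|v\|$. Also $\theta(v+k)+(1-\theta)\bar v=v$. Hence, for every nondecreasing convex function $F$ of the norm,
$$\Delta_F(v',\bar v)+\theta\,[F(v+k)-F(v')]\le\Delta_F(v+k,\bar v),\tag{4}$$
and both terms on the left are nonnegative.

Take $F=\frac12\|\cdot\|^2$. By (2) the right side is at most $M\|k\|^s$. The first term on the left then gives $\|v'-\bar v\|^q\le M\|k\|^s$, which proves the assertion on $P_C$. The second term and (1) give
$$\bigl|\tfrac12d_C^2(u+k)-\tfrac12d_C^2(u)-\langle JV(u),k\rangle\bigr|\le M\|k\|^s.$$
In a smaller ball, apply this at $u$ with increments $k$ and $k+h$, and at $u+k$ with increment $h$, where $\|h\|=\|k\|$. It follows that $|\langle JV(u+k)-JV(u),h\rangle|\le M\|k\|^s$. So $JV$ is locally $(s-1)$-Hölder, and so is $JV/d_C$. □

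**Proposition 2.2.** *If $p\ge2$ and $C\subset\ell_p^n$ is uniformly $r$-prox-regular, then $P_C$ is approximately differentiable almost everywhere in $U_C(r)$.*

**Proof.** Use (4) with the $C^2$ function $F(a)=\sum|a_i|^p$. The right side is $O(\|k\|^2)$, and $\Delta_F(v',\bar v)$ is a sum of nonnegative terms, one for each coordinate.

If $V_i(u)\ne0$, then for small $k$ the numbers $v_i'$ and $\bar v_i$ lie in an interval on which $|\cdot|^p$ is strongly convex. Thus $V_i$ is $1$-Hölder at $u$. By (M2), $V_i$ is differentiable almost everywhere in $\{V_i\neq0\}$. At each density point of $\{V_i=0\}$ it has approximate derivative zero. □

For convex sets, the smoothness exponent disappears from the estimate at almost every point.

**Proposition 2.3.** *Let $C\subset\mathbb R^n$ be closed and convex.*

(a) *For a norm of type $(s,q)$, $P_C$ is $2/q$-Hölder at almost every point.*

(b) *For the $\ell_p$ norm, $1<p<\infty$, $P_C$ is $\min\{1,2/(p-1)\}$-Hölder at almost every point.*

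**Proof.** (a) The map $JV$ is the gradient of the convex function $\frac12d_C^2$, and $JV(u)$ is an outer normal functional to $C$ at $P_C(u)$. Monotonicity of the normal cone and (1) give
$$c\|V(u')-V(u)\|^q\le\langle JV(u')-JV(u),V(u')-V(u)\rangle\le\langle JV(u')-JV(u),u'-u\rangle.$$
By (M1), the last expression is $O(\|u'-u\|^2)$ for almost every $u$.

(b) The function $g=d_C^p/p$ is convex and $C^1$, with $\partial_ig=|V_i|^{p-2}V_i$. Let $D$ be the set of full measure on which $\nabla g$ is differentiable. Fix $i$ and put $Z=\{\partial_ig=0\}$. At each point of $D\setminus Z$ the function $V_i$ is $1$-Hölder.

A line parallel to $e_i$ meets $Z$ in the set of minimizers of $g$ on that line, which is an interval, possibly empty or a single point. By Fubini's theorem, almost every $u\in Z$ is interior to such an interval, on a line where $D$ has full measure. For such $u$ choose $\tau_\pm>0$ with $u_\pm=u\pm\tau_\pm e_i\in D\cap Z$.

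Let $\Lambda$ be the affine function tangent to $g$ at $u$. It is constant in the direction $e_i$, so the nonnegative function $g-\Lambda$ vanishes at $u_\pm$. As $u_\pm\in D$, we get $(g-\Lambda)(u_\pm+k)=O(\|k\|^2)$. By convexity,
$$\pm\tau_\pm\,\partial_ig(u+k)\le(g-\Lambda)(u_\pm+k)-(g-\Lambda)(u+k)\le M\|k\|^2$$
for small $k$. Therefore $V_i(u+k)=O(\|k\|^{2/(p-1)})$, while $V_i(u)=0$. □

## 3. Sharp exponents in $\ell_p^n$

Until Theorem 3.6 we work in $\ell_p^3$. Given a $C^1$ function $f$ of two variables, put
$$G(x,y,z)=x+z+f(x,y),\qquad \gamma(x,y)=(x,y,-x-f(x,y)).$$
Define $w=w(x,y)$ and $\Phi$ by
$$(|w_i|^{p-2}w_i)_{i=1}^3=\nabla G=(1+f_x,f_y,1),\qquad \Phi(x,y,t)=\gamma(x,y)+t\,w(x,y).$$
Thus $w_3=1$, and $Jw$ is a positive multiple of $\nabla G$.

**Lemma 3.1.** *For each $p\in(1,\infty)$ there is $c_p>0$ with the following property. Let $f\in C^1(\mathbb R^2)$ satisfy $|f_x|\le1/2$, $|f_y|\le1$ and, for all $x,y,h_1,h_2$,*
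$$f(x+h_1,y+h_2)-f-f_xh_1-f_yh_2\ \ge\ -c_p\bigl[h_1^2+(|w_2|+|h_2|)^{p-2}h_2^2\bigr].\tag{5}$$
*Here $f,f_x,f_y,w_2$ are evaluated at $(x,y)$, and the last term is $0$ if $h_2=0$. Then $C=\{G\le0\}$ is uniformly $1$-prox-regular, and*
$$P_C(\Phi(x,y,t))=\gamma(x,y)\qquad(0<t<1).\tag{6}$$

**Proof.** Let $\gamma+h\in C$. We claim that $\|w-h\|\ge\|w\|$. We may assume $|h_1|\le2\|w\|$. Then $|w_1|+|h_1|$ lies between two positive constants depending only on $p$. The elementary inequality
$$\tfrac1p|a-\tau|^p-\tfrac1p|a|^p+|a|^{p-2}a\tau\ge c(|a|+|\tau|)^{p-2}\tau^2$$
therefore gives, for a suitable $c_p$,
$$\tfrac1p\|w-h\|^p-\tfrac1p\|w\|^p\ge-\langle\nabla G,h\rangle+c_p\bigl[h_1^2+(|w_2|+|h_2|)^{p-2}h_2^2\bigr].$$
By (5) the right side is at least $-G(\gamma+h)\ge0$. This proves the claim, and (6) follows.

By the Lagrange multiplier rule, every nonzero proximal normal at $\gamma$ is a positive multiple of $w$. Since $\|w\|\ge1$, Theorem 1.1(b) holds with $r=1$. □

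For $p<2$, the sphere at the point $(1,0,1)$ leaves its tangent plane like $|y|^p$ in the direction $e_2$. This allows slices of $C$ at distance $\lambda$ to differ by a wave of height $\lambda^p$ and wavelength $\lambda^{p/2}$.

**Proposition 3.2.** *Let $1<p<2$. There are a uniformly $1$-prox-regular set $C\subset\ell_p^3$ and a set $A\subset U_C(1)$ with $|A|>0$ such that, for every $\alpha>p/2$, the map $P_C$ is not $\alpha$-Hölder on any subset of $A$ of positive measure.*

**Proof.** *Step 1: the set.* Let $\tilde\beta_j$ be $0$ on the gaps of generation less than $j$, and $\beta_j$ elsewhere. It is $C^{1,1}$ with the same bounds as $\beta_j$, and its derivative vanishes outside the gaps of generation $j$. Put $L_j=\lambda_j^{p/2}$ and
$$f=\kappa\sum_j2^{-j}f_j,\qquad f_j(x,y)=\lambda_j^p\sin(x/L_j)\,\tilde\beta_j(y).$$
The series converges in $C^1$, and $f_x$ is $\kappa$-Lipschitz in $x$. Take $\kappa\le1/6$ so small that $|f|\le1/8$, $|f_x|\le1/2$, $|f_y|\le1$ and $1/2\le w_1\le2$.

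If $y$ is in no gap, then $w_2=0$. If $y$ lies in a gap of generation $i$, at distance $\delta$ from its complement, then $|f_y|\le6\kappa\lambda_i^{p-2}\delta\le\delta^{p-1}$. Hence $|w_2|\le\delta$.

In the variables $(x/L_j,y/\lambda_j)$, the function $\lambda_j^{-p}f_j$ has a bounded Lipschitz gradient, with absolute constants. Its first-order Taylor remainder at an increment $H$ is therefore at most $M\min\{|H|^2,|H|\}$. So the remainder $R_j$ of $f_j$ satisfies
$$|R_j|\le M\bigl(h_1^2+\min\{\lambda_j^{p-2}h_2^2,\ |h_2|^p\}\bigr).$$

Suppose that $y$ and $y+h_2$ lie in the same gap, of generation $i$. For $j\ne i$ the function $\tilde\beta_j$ is constant there, so $|R_j|\le Mh_1^2$. For $j=i$ we use $|w_2|+|h_2|\le2\lambda_i$, which gives $\lambda_i^{p-2}h_2^2\le2(|w_2|+|h_2|)^{p-2}h_2^2$.

In every other case $|w_2|\le|h_2|$, so $|h_2|^p\le2(|w_2|+|h_2|)^{p-2}h_2^2$.

Thus (5) holds for small $\kappa$. Let $C=\{G\le0\}$.

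*Step 2: the set $A$.* Put
$$A=\{(\xi,y,\zeta):0\le\xi\le1,\ y\in K\cap[0,1],\ 1/4\le\xi+\zeta\le1/2\}.$$
Then $|A|>0$, and $A\subset U_C(1)$ because $0<G<1$ on $A$.

Given $(\xi,y,\zeta)\in A$, the intermediate value theorem provides $x$ with $x+tw_1(x,y)=\xi$, where $t=\zeta+x+f(x,y)$. Since $w_2=0$, the given point is $\Phi(x,y,t)$. From $t(1+w_1)=\xi+\zeta+f$ we get $1/24\le t\le1/2$ and $|x|\le1$. By (6), $V=t(w_1,0,1)$ at this point. In particular
$$f_x(x,y)=(V_1/V_3)^{p-1}-1$$
is a Lipschitz function of $V$ on the range that occurs.

*Step 3: the lower bound.* Suppose that $P_C$ is $\alpha$-Hölder on $E\subset A$, where $|E|>0$ and $p/2<\alpha\le1$. Put $E_j=E\cap(E-T_je_2)$.

For $u=\Phi(x,y,t)\in E_j$ write $u+T_je_2=\Phi(x',y+T_j,t')$. By Step 2, both $|x-x'|$ and $|f_x(x,y)-f_x(x',y+T_j)|$ are at most $MT_j^\alpha$. As $f_x$ is Lipschitz in $x$, Lemma 1.2(c) yields
$$MT_j^\alpha\ge|f_x(x,y)-f_x(x,y+T_j)|\ge\kappa\bigl(2^{-j}L_j|\cos(x/L_j)|-L_{j+1}\bigr).$$
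By (3), $|\cos(x/L_j)|\le\varepsilon_j$, where $\varepsilon_j\to0$ does not depend on $u$.

These $x\in[-1,1]$ form a set of length $O(\varepsilon_j)$. For $y\in K$ the maps $(x,t)\mapsto\Phi(x,y,t)$ are uniformly Lipschitz, so each slice of $E_j$ with $y$ fixed has area $O(\varepsilon_j)$. Hence $|E_j|\to0$, contrary to (M4). □

For $p>2$ we place the gaps along the $x$-axis. The next lemma serves both for a prox-regular set and for a convex one. Let $Q=[0,1]\times[-1,1]$.

**Lemma 3.3.** *Let $f\in C^1(Q)$ with $f_x\ge-1/2$, and let $C$ be a closed set satisfying (6) on $Q$. Assume that:*

(i) *$f$ and $f_x$ are Lipschitz in $x$, uniformly in $y$;*

(ii) *$f(x,y)$ and $f_x(x,y)$ do not depend on $y$ when $x\in K$;*

(iii) *the supremum of $|f_y(x,y)|$ over $x$ in the gaps of generation $j$ and $|y|\le1$ tends to $0$.*

*Let $u=\Phi(x,y,t)$, where $x\in K\cap[0,1]$, $|y|<1/2$ and $1/4<t<1/2$. For all large $j$ there are a midpoint $x_j$ of a gap of generation $j$, a number $y_j\in[-1,1]$ and a number $k_j$ with $0<|k_j|\le MT_j$ such that*
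$$\|P_C(u+k_je_1)-P_C(u)\|\ge|y_j-y|\ge\tfrac18|w_2(x_j,y_j)|.\tag{7}$$

**Proof.** Choose $x_j$ by Lemma 1.2(b). For $y'\in[-1,1]$ put
$$t'=t+x_j-x+f(x_j,y')-f(x,y).$$
Then $\Phi(x_j,y',t')$ and $u$ have the same third coordinate. By (i) and (ii), uniformly in $y'$,
$$t'=t+O(T_j),\qquad w_1(x_j,y')=w_1(x,y)+O(T_j).$$
So their first coordinates differ by $O(T_j)$.

Since $w_2(x,y)=0$, their second coordinates differ by $y'+t'w_2(x_j,y')-y$. By (iii) this function of $y'$ changes sign on $[-1,1]$ for large $j$. Let $y_j$ be a zero.

Then $\Phi(x_j,y_j,t')=u+k_je_1$ with $|k_j|\le MT_j$ and $1/8<t'<1$. Its projection is $\gamma(x_j,y_j)\neq\gamma(x,y)$, so $k_j\ne0$, and (7) follows. □

Let $b(\xi)=\xi^2(1-\xi)^2$ on $[0,1]$ and $b=0$ elsewhere. Then $b$ is $C^{1,1}$, $|b''|\le2$ and $b'^2\le4b$.

**Proposition 3.4.** *Let $p>2$. There are a uniformly $1$-prox-regular set $C\subset\ell_p^3$ and a set $A\subset U_C(1)$ with $|A|>0$ such that*
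$$\limsup_{k\to0}\frac{\|P_C(u+ke_1)-P_C(u)\|}{|k|^\alpha}=\infty\qquad(u\in A)\tag{8}$$
*for every $\alpha>2/p$.*

**Proof.** Put $L_j=\lambda_j^{2/p}$ and
$$\chi(\eta)=\int_0^\eta|\sin\tau|^{p-2}\sin\tau\,d\tau,$$
so that $0\le\chi\le\pi$. For $x$ in a gap $(a,a+\lambda_j)$ of generation $j$ define
$$f(x,y)=\kappa\lambda_j^2\,b(\xi)\chi(\eta),\qquad \xi=\frac{x-a}{\lambda_j},\quad\eta=\frac y{L_j}.$$
Put $f=0$ elsewhere. Then $f$ is $C^1$ and nonnegative, and its gradient is uniformly small when $\kappa\in(0,1)$ is small. Over the gap,
$$w_2=L_jW,\qquad W=(\kappa b(\xi))^{1/(p-1)}\sin\eta.\tag{9}$$

If $x$ is in no gap, then $f$ and $\nabla f$ vanish at $(x,y)$, so (5) holds. If $x$ is in a gap, the contributions of the other gaps are nonnegative and vanish near $(x,y)$. It is therefore enough to check (5) for the contribution of that gap.

Write $H=(h_1/\lambda_j,h_2/L_j)$. The first-order Taylor remainder of $b(\xi)\chi(\eta)$ equals
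$$[b(\xi+H_1)-b-b'H_1]\,\chi(\eta+H_2)+b\,[\chi(\eta+H_2)-\chi-\chi'H_2]+b'H_1[\chi(\eta+H_2)-\chi].$$
We have $|\chi''|\le(p-1)|\sin|^{p-2}$ and $\chi'^2\le|\sin|^{p-2}$. Since $b'^2\le4b$, the last term is at most $H_1^2+b\,[\chi(\eta+H_2)-\chi]^2$ in absolute value. Hence the remainder is at most
$$M\bigl[H_1^2+b(\xi)(|\sin\eta|+|H_2|)^{p-2}H_2^2\bigr]$$
in absolute value. By (9),
$$\kappa b(\xi)(|\sin\eta|+|H_2|)^{p-2}\le\kappa^{1/(p-1)}(|W|+|H_2|)^{p-2}.$$
Multiplying by $\lambda_j^2=L_j^p$, we obtain (5) with $M\kappa^{1/(p-1)}$ in place of $c_p$. So Lemma 3.1 applies to $C=\{G\le0\}$ for small $\kappa$. The hypotheses of Lemma 3.3 hold as well.

Let $N$ be the set of $y\in(-1/2,1/2)$ with $\sin(y/L_j)\to0$. The integrals $\int_N\sin^2(y/L_j)\,dy$ tend to $0$ by dominated convergence, and to $|N|/2$ by the Riemann–Lebesgue lemma. Thus $|N|=0$. For $x\in K$ we have $\Phi(x,y,t)=(x+t,y,t-x)$, so
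$$A=\{\Phi(x,y,t):x\in K\cap[0,1],\ |y|<1/2,\ y\notin N,\ 1/4<t<1/2\}$$
is a subset of $U_C(1)$ of positive measure.

Apply Lemma 3.3 at $u\in A$. If $y_j-y=o(L_j)$, then (7) and (9) give $\sin(y_j/L_j)\to0$. This forces $\sin(y/L_j)\to0$, which is excluded. So $|y_j-y|\ge cL_j$ for infinitely many $j$. By (3), $L_j/T_j^\alpha\to\infty$ for $\alpha>2/p$, and (8) follows. □

**Proposition 3.5.** *Let $p>3$. There are a compact convex set $C\subset\ell_p^3$ and a set $A$ with $|A|>0$ such that (8) holds for every $\alpha>2/(p-1)$.*

**Proof.** Put $B(x)=\lambda_j^2b((x-a)/\lambda_j)$ on each gap $(a,a+\lambda_j)$, and $B=0$ elsewhere. Then $B$ is $C^{1,1}$, $|B''|\le2$ and $B'^2\le4B$. On $Q$ define
$$f(x,y)=x^2+\tfrac1{12}B(x)e^y.$$
Almost everywhere we have $f_{xx}\ge1$ and $f_{xy}^2\le\frac{4e}{12}f_{yy}\le f_{yy}$. As $f$ is $C^{1,1}$, it is convex. Hence
$$C=\{(x,y,z):(x,y)\in Q,\ -4\le z\le-x-f(x,y)\}$$
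is compact and convex. The functional $\nabla G$ is an outer normal to $C$ at $\gamma$, which gives (6) on $Q$. The other hypotheses of Lemma 3.3 are immediate.

Let $A$ be the set of all points $u$ considered in that lemma. For $x\in K$,
$$\Phi(x,y,t)=\bigl(x+t(1+2x)^{1/(p-1)},\ y,\ t-x-x^2\bigr).$$
The right side is a smooth map with nonvanishing Jacobian for $x,t\ge0$, so $|A|>0$.

At the midpoint $x_j$ of a gap of generation $j$ we have $f_y\ge c\lambda_j^2$. Thus $w_2(x_j,y_j)\ge c\lambda_j^{2/(p-1)}$, and (8) follows from (7) and (3). □

We can now collect the results for the $\ell_p$ norm.

**Theorem 3.6.** *Let $X=\ell_p^n$, where $n\ge3$ and $1<p<\infty$, and let $0<\alpha\le1$.*

(a) *$P_C$ is $\alpha$-Hölder at almost every point, for every closed convex set $C$, if and only if $\alpha\le2/(p-1)$.*

(b) *$P_C$ is differentiable almost everywhere, for every closed convex set $C$, if and only if $p\le3$.*

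(c) *$P_C$ is $\alpha$-Hölder at almost every point of $U_C(r)$, for every $r>0$ and every uniformly $r$-prox-regular set $C$, if and only if $\alpha\le\min\{p/2,2/p\}$.*

(d) *$P_C$ is differentiable almost everywhere in $U_C(r)$, for all such $r$ and $C$, if and only if $p=2$.*

(e) *$P_C$ is approximately differentiable almost everywhere in $U_C(r)$, for all such $r$ and $C$, if and only if $p\ge2$.*

**Proof.** Sufficiency follows from Propositions 2.1–2.3 and (M2).

For necessity, first let $n=3$. Proposition 3.5 gives (a) and (b). Proposition 3.4 gives (c) and (d) for $p>2$. Proposition 3.2 and (M3) give (c), (d) and (e) for $p<2$.

For $n>3$, replace $C$ by $C\times\mathbb R^{n-3}$. The distance of $(u,u')$ to this set is $d_C(u)$, and its projection is $(P_C(u),u')$. Convexity is preserved, and so is uniform prox-regularity, by Theorem 1.1(c). □

## 4. Sharp exponents for prescribed power types

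We shall use a simple observation on gauges. Let $\Theta$ be an even, coercive, convex function on $\mathbb R^n$ with $\Theta(0)<1$, and let $N$ be the norm with unit ball $\{\Theta\le1\}$.

Since $\Theta$ is Lipschitz on that ball, $1-\Theta\le M(1-N)$ there. So if $\Theta$ satisfies the left inequality of (2) with $\theta=1/2$, then $N$ has convexity of power type $q$.

If $\nabla\Theta$ is $(s-1)$-Hölder on bounded sets, then so is $\nabla N(y)=\nabla\Theta(y)/\langle\nabla\Theta(y),y\rangle$ on the unit sphere. In that case $N$ has smoothness of power type $s$.

The next lemma builds a unit ball through a prescribed curve. Its hypothesis is of the kind used in Whitney extension theorems for convex functions [5], and its proof uses Asplund's averaging of norms [3].

**Lemma 4.1.** *Let $(Y,|\cdot|)$ be a plane of type $(s,q)$. Let $\psi:Y\to\mathbb R$ be odd and positively homogeneous, with*
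$$|\psi(y)-\psi(y')|^q\le M(1-\langle Jy,y'\rangle)\qquad(|y|=|y'|=1).\tag{10}$$
*There is a norm of type $(s,q)$ on $Y\times\mathbb R$ with the following property. If $C_0\subset Y$ is uniformly $r$-prox-regular, then so is $C=C_0\times\mathbb R$, and on $U_C(r)$*
$$d_C(y,z)=d_{C_0}(y),\qquad P_C(y,z)=\bigl(P_{C_0}(y),\ z-\psi(y-P_{C_0}(y))\bigr).\tag{11}$$

**Proof.** Let $\Pi(y,z)=y$, let $\|\cdot\|_2$ be a Euclidean norm on $Y\times\mathbb R$, and write $\hat y=(y,2\psi(y))$. For unit vectors, $1-\langle Jy,y'\rangle\ge2\delta(|y-y'|)\ge c|y-y'|^q$. Together with (10), this provides $c_0>0$ such that
$$c_0\|\hat y-\hat y'\|_2^q\le1-\langle Jy,y'\rangle,\qquad c_0\|\hat y\|_2^q\le\tfrac12\qquad(|y|=|y'|=1).$$
Define
$$\Theta(u)=\max_{|y|=1}\bigl\{\langle Jy,\Pi u\rangle+c_0\|u-\hat y\|_2^q\bigr\}.$$
This function is even, coercive and convex. It satisfies $\Theta(0)\le1/2$, $\Theta(u)\ge|\Pi u|$, and $\Theta(\hat y)=1$ for $|y|=1$. It inherits from $\|\cdot\|_2^q$ the inequality
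$$\Theta\Bigl(\frac{u+u'}2\Bigr)\le\frac{\Theta(u)+\Theta(u')}2-c_0\Bigl\|\frac{u-u'}2\Bigr\|_2^q.$$
So its gauge $N_0$ has convexity of power type $q$. Moreover $N_0(u)\ge|\Pi u|$ and $N_0(\hat y)=|y|$.

By (2), the norm $N_1(y,z)=(|y|^2+z^2)^{1/2}$ is of type $(s,q)$. Put
$$\|u\|^2=\min\Bigl\{\tfrac12N_0(u_0)^2+\tfrac12N_1(u_1)^2:\ u=\tfrac12(u_0+u_1)\Bigr\}.$$
The square of the dual norm is $\frac12(N_0^*)^2+\frac12(N_1^*)^2$. Both $N_0^*$ and $N_1^*$ have smoothness of power type $q'$, and $N_1^*$ has convexity of power type $s'$. By (2) the dual norm has both properties, so $\|\cdot\|$ is of type $(s,q)$.

Clearly $\|(y,z)\|\ge|y|$. The choice $u_0=\hat y$, $u_1=(y,0)$ gives equality for $z=\psi(y)$, and by strict convexity there is equality for no other $z$. This proves (11). Prox-regularity follows from Theorem 1.1(c). □

**Proposition 4.2.** *Let $q>2$. There are a norm of type $(2,q)$ on $\mathbb R^3$ and a line $C$ such that, for every $\alpha>2/q$, the map $P_C$ is not $\alpha$-Hölder on any set of positive measure.*

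**Proof.** Let $Y$ be the Euclidean plane, with polar coordinates $(\varrho,\vartheta)$. Put $n_j=3^{j^3}$, $a_j=2^{-j}n_j^{-2/q}$ and
$$\psi=\varrho\sum_ja_j\cos n_j\vartheta.$$
This function is odd and is $2/q$-Hölder on the unit circle, so (10) holds. Apply Lemma 4.1 with $C_0=\{0\}$. Then $P_C(y,z)=(0,z-\psi(y))$.

Replacing $\vartheta$ by $\vartheta+\pi/n_j$ changes the series by
$$-2a_j\cos n_j\vartheta+O\bigl(n_{j-1}^{1-2/q}/n_j\bigr)+O\bigl(n_{j+1}^{-2/q}\bigr)=-2a_j\cos n_j\vartheta+o(a_j).$$

Suppose that $P_C$ is $\alpha$-Hölder on a set $E$ with $|E|>0$. We may take $E$ compact and disjoint from $C$. Let $E_j$ consist of the points of $E$ that stay in $E$ after rotation by $\pi/n_j$ about $C$. Since $n_j^{-\alpha}=o(a_j)$, we get $\cos n_j\vartheta\to0$ uniformly on $E_j$. Hence $|E_j|\to0$, contrary to (M4). □

**Proposition 4.3.** *Let $1<s\le2\le q<\infty$ and $s<q$. There are a norm of type $(s,q)$ on $\mathbb R^3$, a uniformly $1$-prox-regular set $C$ and a set $A\subset U_C(1)$ with $|A|>0$ such that, on every subset of $A$ of positive measure:*

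(a) *$P_C$ is not $\alpha$-Hölder for any $\alpha>s/q$;*

(b) *if $s<2$, then $\nabla d_C$ is not $\alpha$-Hölder for any $\alpha>s-1$.*

**Proof.** *Step 1: the plane.* Put $\mu_j=2^{-j-2}\lambda_j$. Let $S_j\subset[0,1/16]$ be the union of the $2^{j-1}$ disjoint intervals
$$[\sigma,\sigma+2\mu_j],\qquad \sigma=\sum_{i<j}\epsilon_i\mu_i,\quad\epsilon_i\in\{0,1\}.$$
Define an even convex function $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(\sigma)=2+\sum_j4^{-j}\mu_j^{s-2}\mathbf 1_{S_j}(|\sigma|).$$
For an interval $I\subset[0,\infty)$ we have $|S_j\cap I|\le|I|^{s-1}(2^j\mu_j)^{2-s}$, whence $\int_I\varphi''\le2|I|+|I|^{s-1}$. So $\varphi'$ is $(s-1)$-Hölder on bounded sets, and $\varphi(1/16)\le3/16$.

Let $Y$ be $\mathbb R^2$ with unit ball $\{\varphi(y_1)+y_2^2\le1\}$. By the observation on gauges it is of type $(s,2)$, hence of type $(s,q)$. Put
$$D(\sigma',\sigma)=\varphi(\sigma')-\varphi(\sigma)-\varphi'(\sigma)(\sigma'-\sigma).$$
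The formula for the gradient of a gauge gives, for unit vectors,
$$1-\langle Jy,y'\rangle\ge cD(y_1',y_1).\tag{12}$$

*Step 2: the norm on $\mathbb R^3$.* Let $\tau_j(\sigma)=\operatorname{dist}(\sigma,\mathbb R\setminus S_j)/\mu_j\in[0,1]$ and
$$\psi_0=\sum_j4^{-j}\mu_j^{s/q}\tau_j.$$
If $m$ is the measure of the part of $S_j$ between $\sigma$ and $\sigma'$, then
$$|\tau_j(\sigma)-\tau_j(\sigma')|\le\min\{1,m/\mu_j\},\qquad D(\sigma',\sigma)\ge\tfrac12\,4^{-j}\mu_j^{s-2}m^2.$$
Since $q\ge2$, it follows that $\mu_j^s|\tau_j(\sigma)-\tau_j(\sigma')|^q\le2\cdot4^jD(\sigma',\sigma)$. Taking $q$-th roots and summing gives
$$|\psi_0(\sigma)-\psi_0(\sigma')|^q\le2D(\sigma',\sigma).$$
Put $\psi(y)=\psi_0(y_1)-\psi_0(-y_1)$ on the unit sphere of $Y$ and extend it homogeneously. By (12) and the evenness of $\varphi$, it satisfies (10). We take the norm given by Lemma 4.1.

*Step 3: the set.* The upper half of the unit sphere of $Y$ is the graph of the concave function $g=\sqrt{1-\varphi}$. The function $a=\sum_j\mu_j\beta_j$ is $\frac12$-Lipschitz, with values in $[0,1/16]$. Put
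$$f(x)=\int_0^xg'(a(\sigma))\,d\sigma,\qquad C_0=\{y:y_2\le f(y_1)\},$$
$$\gamma(x)=(x,f(x)),\qquad \nu(x)=\bigl(a(x),g(a(x))\bigr).$$

Fix $x$. On the interior of its domain, the function $x'\mapsto f(x')+g(a(x)+x-x')$ has derivative
$$g'(a(x'))-g'\bigl(a(x)-(x'-x)\bigr).$$
This is nonpositive for $x'>x$ and nonnegative for $x'<x$, so the function is maximal at $x'=x$. This says that the open unit ball centred at $\gamma(x)+\nu(x)$ misses $C_0$.

Since $f$ is $C^1$, every nonzero proximal normal at $\gamma(x)$ is a positive multiple of $\nu(x)$. Hence $C_0$ is uniformly $1$-prox-regular, and so is $C=C_0\times\mathbb R$.

On $[0,1]\times[\frac14,\frac12]\times[0,1]$ consider $\Psi(x,t,z)=(\gamma(x)+t\nu(x),z)$. By (11),
$$d_C(\Psi)=t,\qquad P_C(\Psi)=\bigl(\gamma(x),\ z-t\psi_0(a(x))\bigr),\qquad \nabla d_C(\Psi)=(J\nu(x),0).\tag{13}$$
Thus the Lipschitz map $\Psi$ is injective. Almost everywhere its Jacobian is
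$$(1+ta')\bigl(g(a)-ag'(a)\bigr)\ge\tfrac12g(0)=\tfrac12.$$
By the area formula, $A=\{\Psi(x,t,z):x\in K\}$ has positive measure.

*Step 4: the lower bounds.* Let $E\subset A$ have positive measure. We may take $E$ compact. As $\Psi$ is Lipschitz, $|\Psi^{-1}(E)|>0$. By (M4), for every large $j$ the set $\Psi^{-1}(E)$ contains two points $(x,t,z)$ and $(x+T_j,t,z)$. Their images are at distance $O(T_j)$.

By Lemma 1.2(c), the numbers $a(x)$ and $a(x+T_j)$ are, in some order,
$$\sigma_0=\sigma+r_0,\qquad \sigma_1=\sigma+\mu_j+r_1,\qquad 0\le r_0,r_1\le2\mu_{j+1},$$
where $[\sigma,\sigma+2\mu_j]$ is a component of $S_j$. Hence $\tau_j(\sigma_1)-\tau_j(\sigma_0)\to1$.

In $\psi_0(\sigma_1)-\psi_0(\sigma_0)$, the terms of index less than $j$ contribute $O(\mu_j\mu_{j-1}^{s/q-1})$, and those of greater index contribute $O(\mu_{j+1}^{s/q})$. Both are $o(4^{-j}\mu_j^{s/q})$, by (3) and $s<q$. By (13), the two projections differ by at least $c4^{-j}\mu_j^{s/q}$. This is not $O(T_j^\alpha)$ for any $\alpha>s/q$, which proves (a).

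For (b), note that $\varphi'(\sigma_1)-\varphi'(\sigma_0)\ge\frac124^{-j}\mu_j^{s-1}$. The ratio of the two coordinates of $J\nu$ is $\varphi'(a)/(2g(a))$, and the second coordinate is bounded away from zero. Also $g(\sigma_1)-g(\sigma_0)=O(\mu_j)$, which is $o(4^{-j}\mu_j^{s-1})$ when $s<2$. So the two values of $\nabla d_C$ differ by at least $c4^{-j}\mu_j^{s-1}$. This is not $O(T_j^\alpha)$ for any $\alpha>s-1$. □

**Theorem 4.4.** *Let $n\ge3$, $1<s\le2\le q<\infty$ and $0<\alpha\le1$. In each assertion, the property is required for all norms of type $(s,q)$ on $\mathbb R^n$.*

(a) *$P_C$ is $\alpha$-Hölder at almost every point, for every closed convex set $C$, if and only if $\alpha\le2/q$.*

(b) *$P_C$ is $\alpha$-Hölder at almost every point of $U_C(r)$, for every $r>0$ and every uniformly $r$-prox-regular set $C$, if and only if $\alpha\le s/q$.*

(c) *$\nabla d_C$ is $\alpha$-Hölder at almost every point of $U_C(r)$, for all such $r$ and $C$, if and only if $\alpha\le s-1$.*

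**Proof.** Sufficiency is contained in Propositions 2.1 and 2.3. Necessity needs proof only when the stated bound is less than $1$.

For $n=3$ it follows from (M3) and Propositions 4.2 and 4.3, since a norm of type $(2,q)$ is also of type $(s,q)$.

For $n>3$, take the $\ell_2$-sum with Euclidean $\mathbb R^{n-3}$, which is of type $(s,q)$ by (2). Then replace $C$ by $C\times\mathbb R^{n-3}$, as in the proof of Theorem 3.6. □
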